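\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{notn}{Notation}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Length-minimizing LED trees: uniqueness without regularity\\ and existence of stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A LED (Leaves of Equal Depth) tree is a rooted Euclidean tree whose root-to-leaf paths are all equally long. Sarkociov\'a Reme\v{s}\'{\i}kov\'a, Sarkoci and Trnovsk\'a showed that, for prescribed leaves and a prescribed hierarchy of ancestors, a regular stationary point of the length is unique and optimal, provided that it exists. We prove uniqueness without assuming regularity and without prescribing the hierarchy. In every dimension $n\geq 2$ and for all positions of the leaves outside an algebraic hypersurface, each feasible hierarchy has exactly one length minimizer, and exactly one of these minimizers is the shortest. We also answer the open question of when a stationary point exists. For a prescribed hierarchy, we give a necessary and sufficient condition and parametrize the leaves that satisfy it. When the hierarchy is free, every shortest LED tree on distinct leaves is a stationary point, unless three edges meet at its root at angles of $2\pi/3$. Examples show that our bounds on the dimension of the exceptional sets are attained.
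\end{abstract}

\section{Introducing the problem}\label{secIntro}

LED trees were introduced by Sarkociov\'a Reme\v{s}\'{\i}kov\'a, Sarkoci and Trnovsk\'a \cite{SST} as a model of evolution at constant speed. The leaves are coexisting species placed in a feature space, the inner vertices are their ancestors, and length measures time. We begin by fixing the terminology. Throughout the text, $n\geq 2$ is the dimension of the space and $N\geq 2$ is the number of leaves.

\begin{itemize}
\item A \emph{branching tree} is a rooted tree with leaves labelled $1,\dots,N$ in which every other vertex, called \emph{inner}, has at least two children. It is \emph{full binary} if every inner vertex has exactly two children.
\item A \emph{configuration} is a point $p=(p_1,\dots,p_N)\in\R^{nN}$, where $p_\ell\in\R^n$.
\item A \emph{Euclidean tree} with leaves $p$ assigns a point $x_v\in\R^n$ to each vertex $v$ of a branching tree, with $x_\ell=p_\ell$ for the leaves. The edges are straight segments and may have length zero. The sum of their lengths is denoted by $\lambda$.
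\end{itemize}

\begin{dfn}
A Euclidean tree is a \emph{LED tree} if the paths from the root to the leaves are all equally long. A \emph{hanging type} is a pair $(T,p)$ of a full binary tree and a configuration. The set of LED trees on $T$ with leaves $p$ is the \emph{feasible set} $\Omega(T,p)$.
\end{dfn}

We consider two minimization problems,
\begin{equation}\label{eqProblems}
V_T(p)=\min_{\Omega(T,p)}\lambda\qquad\text{and}\qquad V(p)=\min_T V_T(p),
\end{equation}
where $T$ runs through the full binary trees with $\Omega(T,p)\neq\emptyset$. A solution of the first problem is a \emph{length minimizer} of type $(T,p)$. A solution of the second one is a \emph{shortest LED tree} with leaves $p$. The feasible set need not be convex, and it can be empty or disconnected \cite[Sec.~6]{SST}.

\begin{dfn}
A tree in $\Omega(T,p)$ is \emph{regular} if all its edges have positive length and, at each inner vertex, the edges to the two children have different directions. Otherwise it is \emph{singular}. A \emph{stationary point} is a regular tree at which the derivative of $\lambda$ vanishes on the tangent space of $\Omega(T,p)$.
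\end{dfn}

These notions are those of \cite{SST}. Closely related objects appear in circuit design under the name of \emph{zero-skew trees}. There, an edge may be longer than the distance between its endpoints, and the space is usually the rectilinear plane or a general metric space. The literature includes algorithms for a prescribed tree (Chao et al.~\cite{Chao}) and approximation algorithms for a free one (Charikar et al.~\cite{Charikar}, Zelikovsky and M\u{a}ndoiu \cite{ZM}). For the Euclidean problems (\ref{eqProblems}), the only uniqueness result we know of is the one in \cite{SST}.

\section{Overview of the results}\label{secOverview}

The main result of \cite[Sec.~9]{SST} says that a hanging type has at most one stationary point, and that such a point is a length minimizer. It gives no information when the minimizers are singular, which happens on open sets of configurations, and it does not compare different hanging types. The existence of a stationary point is left there as an open problem. We deal with each of these three limitations.

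First, we remove the regularity assumption. By Theorem \ref{thmFixed}, \emph{for every $p$ outside an algebraic hypersurface and every $T$ with $\Omega(T,p)\neq\emptyset$, the length minimizer of type $(T,p)$ is unique}. This cannot be obtained from the convex relaxation used in \cite{SST}. Indeed, Sec.~\ref{secExamples} exhibits an open set of configurations for which the relaxation is not exact and some local minimizers are not global. The same example shows that uniqueness can fail on a hypersurface.

Second, we let the tree $T$ vary. By Theorem \ref{thmStructure}, \emph{any $N$ distinct points have a shortest LED tree, and every shortest LED tree is a stationary point, unless three edges meet at its root at angles of $2\pi/3$}. The exception is confined to a set of codimension at least two. So for the best hanging type, the hypothesis of \cite{SST} almost always holds automatically. By Theorem \ref{thmFree}, \emph{outside an algebraic hypersurface the shortest LED tree is unique, together with its hanging type}.

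Third, we determine when a given hanging type has a stationary point. The relaxation always has exactly one solution, and by Theorem \ref{thmExist}, \emph{a stationary point exists if and only if this solution has no edge of length zero}. This theorem contains the result of \cite{SST} and extends it to all local minimizers with positive edge lengths. We then parametrize all configurations that have a stationary point, and we give a sufficient condition that can be read off from the leaves.

For Steiner minimal trees in the plane, generic uniqueness is due to Ivanov and Tuzhilin \cite{IT}, and the codimension bound to Basok et al.~\cite{Basok}, who use a theorem of Oblakov \cite{Oblakov}. From these works we borrow the plan of differentiating the length with respect to the leaves and recovering the tree from the derivative. In the Steiner problem, however, a fixed tree gives a convex problem, while here non-uniqueness occurs already for a fixed $T$. The relaxation and its multiplier equations for regular trees come from \cite{SST}. We rewrite them in terms of light cones in space-time, and in this form they can also be used for singular trees.

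\section{LED trees in space-time and their basic properties}\label{secBasic}

On $\R\times\R^n$ we put
\[
\ip{(t,x)}{(t',x')}=tt'-x\cdot x',\qquad q(P)=\ip{P}{P},\qquad \C=\{(t,x): t\geq\|x\|\}.
\]
Further, $e=(1,0)$, and $\nu(u)=(1,u)$ for a unit vector $u\in\Sph$. A vector $P$ is \emph{null} if $q(P)=0$, that is, if it is a real multiple of some $\nu(u)$. It is \emph{timelike} if it lies in the interior of $\C$. We will use three elementary facts.
\begin{itemize}
\item[(F1)] The cone $\C$ is its own dual with respect to $\ip{\cdot}{\cdot}$. If $P,Z\in\C$ are non-zero and $\ip{P}{Z}=0$, then $P$ and $Z$ are null and proportional.
\item[(F2)] If $P\in\C$, then $P+e$ is timelike.
\item[(F3)] Two or three distinct vectors of the form $\nu(u)$ are linearly independent, since a line meets a sphere in at most two points.
\end{itemize}

\begin{notn}
In a branching tree,
\begin{itemize}
\item $r$ is the root, $\hat c$ is the parent of $c\neq r$, and ``the edge $c$'' is the edge from $c$ to $\hat c$,
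\item $k_v$ is the number of children of $v$,
\item $L(v)$ is the set of leaves in the subtree of $v$, called the \emph{cluster} of $v$.
\end{itemize}
In a LED tree,
\begin{itemize}
\item the \emph{height} $h_v$ is the common length of the paths from $v$ down to the leaves in $L(v)$, and $X_v=(h_v,x_v)$,
\item for an edge $c$ of positive length, $u_c$ is the unit vector in the direction of $x_{\hat c}-x_c$, and $\nu_c=\nu(u_c)$.
\end{itemize}
\end{notn}

A LED tree with leaves $p$ is thus the same thing as a family $X=(X_v)$ with $X_\ell=(0,p_\ell)$ for all leaves and $X_{\hat c}-X_c\in\partial\C$ for all edges. If we only require $X_{\hat c}-X_c\in\C$, we obtain a \emph{relaxed tree}. In both cases the length of the edge $c$ is $h_{\hat c}-h_c$, and it is zero exactly when $X_{\hat c}=X_c$. The total length is the linear function
\[
\lambda(X)=\sum_{c\neq r}(h_{\hat c}-h_c)=h_r+\sum_{v\ \mathrm{inner}}(k_v-1)h_v .
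\]
We have $\|x_v-p_\ell\|\leq h_v\leq\lambda(X)$ for $\ell\in L(v)$. Hence $\lambda$ attains its minimum on every non-empty closed set of relaxed trees with given leaves.

\begin{dfn}\label{defBalanced}
A family of vectors $P_v\in\R\times\R^n$, indexed by the vertices of a branching tree, is \emph{balanced} if $P_r=e$ and
\begin{equation}\label{eqBalance}
\sum_{c:\,\hat c=v}P_c=P_v+(k_v-1)e\qquad\text{for every inner vertex } v.
\end{equation}
Real numbers $y_c$, $c\neq r$, are \emph{multipliers} of a LED tree with positive edge lengths if the vectors $P_c=y_c\nu_c$ and $P_r=e$ form a balanced family.
\end{dfn}

No sign is imposed on the multipliers. The equations (\ref{eqBalance}) are equivalent to
\begin{equation}\label{eqAdditive}
P_v-e=\sum_{\ell\in L(v)}(P_\ell-e)\qquad\text{for every } v.
\end{equation}
For a balanced family $P$ and a relaxed tree $X$, collecting the terms at each vertex gives
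\begin{equation}\label{eqParts}
\lambda(X)=\sum_{\ell}\ip{P_\ell}{X_\ell}+\sum_{c\neq r}\ip{P_c}{X_{\hat c}-X_c}.
\end{equation}

To relate Definition \ref{defBalanced} to Lagrange multipliers, regard the inner points $X_v$ and the leaves $p_\ell$ as independent variables. LED trees are defined by the equations $g_c=0$, where $g_c=h_{\hat c}-h_c-\|x_{\hat c}-x_c\|$. At a tree with positive edge lengths, $dg_c=\ip{\nu_c}{dX_{\hat c}-dX_c}$. So for arbitrary real numbers $y_c$, with $P_c=y_c\nu_c$ and $P_r=e$, we have
\begin{equation}\label{eqLagrange}
\sum_{c\neq r}y_c\,dg_c-d\lambda=\sum_{v\ \mathrm{inner}}\Big\langle\sum_{c:\,\hat c=v}P_c-P_v-(k_v-1)e,\ dX_v\Big\rangle+\sum_\ell y_\ell u_\ell\cdot dp_\ell .
\end{equation}
At a vertex with two children, the equation (\ref{eqBalance}) can be solved explicitly.

\begin{lem}\label{lemSplit}
Let $W$ be timelike and $u\in\Sph$. The vector $W-y\nu(u)$ is null for exactly one real $y$, namely
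\begin{equation}\label{eqSplit}
y=\frac{q(W)}{2\ip{W}{\nu(u)}}>0 .
\end{equation}
It then equals $y'\nu(u')$ with $y'>0$ and $u'\neq u$. If $W=2e$, then $y=1$. If $W=z\nu(w)+e$ with $z\geq 0$, then $y\leq z+\frac12$.
\end{lem}
\begin{proof}
The formula follows from $q(W-y\nu(u))=q(W)-2y\ip{W}{\nu(u)}$. Since $\ip{W}{W-y\nu(u)}=q(W)/2>0$, we have $y'>0$, and since $W$ is not null, $u'\neq u$. For $W=2e$ the formula gives $1$, and for $W=z\nu(w)+e$ it gives $(z+\frac12)/(1+z-z\,w\cdot u)$.
\end{proof}

Applying the lemma and (F2) from the root downwards, we see that \emph{multipliers on a full binary tree are always positive}.

Finally, we need to handle edges of length zero. Assume that the leaves are distinct. Then every inner vertex has positive height, so the edges at the leaves have positive length. Contracting all edges of length zero in $X\in\Omega(T,p)$ gives a LED tree with positive edge lengths on a branching tree $S$. We call it the \emph{contraction} of $X$. The surviving edges keep their clusters and directions. Conversely, an \emph{expansion} of a LED tree on $S$ replaces each inner vertex $v$ by a full binary tree whose leaves are the children of $v$ and whose inner vertices are all placed at $X_v$. Neither operation changes the length.

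\section{The convex relaxation and its solution}\label{secRelaxation}

The relaxation introduced in \cite[Sec.~8]{SST} amounts to minimizing $\lambda$ over the relaxed trees of type $(T,p)$. By a \emph{certificate} of a relaxed tree $X$ we mean a balanced family $P$ such that
\[
P_c\in\C\quad\text{and}\quad\ip{P_c}{X_{\hat c}-X_c}=0\qquad\text{for all } c\neq r.
\]

\begin{prop}\label{propRelax}
For every hanging type, there is exactly one relaxed tree $X^*$ of minimum length. A relaxed tree equals $X^*$ if and only if it has a certificate.
\end{prop}
\begin{proof}
If the heights grow fast enough towards the root, all vectors $X_{\hat c}-X_c$ are timelike. Hence a minimizer exists and Slater's condition holds. By the Karush--Kuhn--Tucker theorem for conic constraints \cite[Sec.~5.9]{Boyd} and (F1), every minimizer has a certificate. Conversely, (\ref{eqParts}) shows that a tree with a certificate $P$ is a minimizer and that $P$ is then a certificate of every minimizer.

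Let $X$ and $X'$ be minimizers with a common certificate $P$. They agree at the leaves. Suppose that they agree at the children $a,b$ of a vertex $v$. If $P_a$ is timelike, then $X_v=X_a=X'_v$ by (F1), and similarly for $P_b$. Otherwise $P_a$ and $P_b$ are null. Their sum $P_v+e$ is timelike, so they are linearly independent. By (F1), $X_v-X'_v$ is a multiple of each of them, and so it is zero. By induction, $X=X'$.
\end{proof}

\section{Existence of stationary points}\label{secExistence}

\begin{theorem}\label{thmExist}
For every hanging type $(T,p)$, the following statements are equivalent.
\begin{itemize}
\item[(i)] There is a stationary point of $\lambda$ on $\Omega(T,p)$.
\item[(ii)] There is a local minimizer of $\lambda$ on $\Omega(T,p)$ with positive edge lengths.
\item[(iii)] The relaxed tree $X^*$ has no edge of length zero.
\end{itemize}
Any tree as in (i) or (ii) equals $X^*$ and is the only length minimizer of type $(T,p)$.
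\end{theorem}
\begin{proof}
The leaves are fixed in this proof. Let $X$ be a LED tree with positive edge lengths. Let $I$ be a set of inner vertices that is closed under taking parents, such that $u_a\neq u_b$ for the children $a,b$ of each $v\in I$. We claim that the differentials $dg_c$ with $\hat c\in I$, taken with respect to the variables $X_v$, $v\in I$, are linearly independent. Indeed, in a vanishing combination, $y_a\nu_a+y_b\nu_b$ equals $0$ for $v=r$ and $y_v\nu_v$ for the other $v\in I$. By (F3), the coefficients vanish one after another from the root downwards.

Take for $I$ the set of all inner vertices. The claim and (\ref{eqLagrange}) show that a regular tree is stationary if and only if it has multipliers. These are positive, so they give a certificate. A stationary point therefore equals $X^*$ and is the only length minimizer. In particular, (i) implies (iii).

Assume (iii) and let $P$ be a certificate of $X^*$. By (F1), all $P_c$ with $c\neq r$ are null. None of them is zero, since the vectors of two siblings have a timelike sum. Using (F1) again, we find that all edges of $X^*$ are null. Thus $X^*\in\Omega(T,p)$, and (ii) holds.

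It remains to prove that a tree $X$ as in (ii) is regular, because it is then stationary. Suppose that it is not. Choose a vertex $v$ whose children satisfy $u_a=u_b=u$, such that no proper ancestor of $v$ has this property. Let $I$ be the set of proper ancestors of $v$. We move $X_v$ to $X_v+s\nu(u)$ with small $s$, let the points $X_w$, $w\in I$, vary freely, and fix all other vertices. The only constraints that can be violated are $g_c=0$ with $\hat c\in I$, and these are independent by the claim. The Lagrange multiplier rule and (\ref{eqLagrange}), with $y_c=0$ for $\hat c\notin I$, give (\ref{eqBalance}) at each vertex of $I$, together with
\[
\ip{P_v+e}{\nu(u)}=0 .
\]
But Lemma \ref{lemSplit}, applied along $I$, gives $P_v\in\C$, so the left-hand side is at least $1$. This is a contradiction.
\end{proof}

The configurations that satisfy these conditions can be listed explicitly. Mark one child of each inner vertex of $T$. Let $H_T\subset\R^{N-1}$ be the open convex cone of inner heights with $h_{\hat c}>h_c$ for all $c\neq r$, where $h_\ell=0$ for the leaves. Choose $x_r\in\R^n$, $h\in H_T$, and a unit vector $u_a$ for each marked vertex $a$. Starting with $P_r=e$, process the inner vertices from the root downwards. If $v$ has the marked child $a$ and the other child $b$, put $W=P_v+e$ and
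\[
P_a=\frac{q(W)}{2\ip{W}{\nu(u_a)}}\,\nu(u_a),\qquad P_b=W-P_a=y_b\nu(u_b),\qquad x_c=x_v-(h_v-h_c)u_c\quad(c=a,b).
\]
By Lemma \ref{lemSplit}, the second formula defines $y_b>0$ and $u_b\neq u_a$. Reading off the leaves, we obtain a continuous map given by rational functions,
\[
\Gamma_T\colon\R^n\times H_T\times(\Sph)^{N-1}\to\R^{nN}.
\]

\begin{prop}\label{propParam}
The hanging type $(T,p)$ has a stationary point if and only if $p$ lies in the image of $\Gamma_T$. This image is non-empty, open and connected, and $\Gamma_T$ is a homeomorphism onto it.
\end{prop}
\begin{proof}
The construction yields a regular LED tree with multipliers, hence a stationary point. By the uniqueness in Lemma \ref{lemSplit}, it yields every stationary point. Different parameters give different trees, so $\Gamma_T$ is injective by Theorem \ref{thmExist}. Its domain is a connected manifold of dimension $n+(N-1)+(N-1)(n-1)=nN$. The rest follows from invariance of domain.
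\end{proof}

The experiments in \cite[Sec.~11]{SST} suggest that a stationary point appears when the families of species are far enough apart. We can make this precise. Let $\rho_v$ be the radius of the smallest closed ball containing the points $p_\ell$, $\ell\in L(v)$.

\begin{prop}\label{propSeparated}
If $\rho_{\hat c}>N\rho_c$ for all $c\neq r$, then $(T,p)$ has a stationary point.
\end{prop}
\begin{proof}
Suppose that $X^*$ has an edge $b$ of length zero. Choose it so that the number $d$ of edges between $v=\hat b$ and the root is as small as possible. Let $P$ be a certificate and let $t$ be the first coordinate of $P_v$. For every child $c$ of a proper ancestor of $v$, the edge $c$ has positive length, so $P_c$ is null. Lemma \ref{lemSplit} therefore gives $t\leq d+1$. Moreover, $|L(b)|\leq N-d-1$.

For relaxed trees on the subtree of $v$, put $\Phi(X)=\ip{P_v}{X_v}+\sum_w h_w$, where $w$ runs through the inner vertices of the subtree, including $v$. Then $\Phi(X)$ equals the right-hand side of (\ref{eqParts}) restricted to the leaves and edges of the subtree. Hence the restriction of $X^*$ minimizes $\Phi$.

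Let $o$ be the center of the ball defining $\rho_b$. It lies in the convex hull of the leaves in $L(b)$, so $\|x_v-o\|\leq h_v$. Move all inner vertices of the subtree of $b$ to $(\rho_b,o)$, and move $X_v$ to $X_v+\rho_b e$. The subtree of $v$ remains a relaxed tree. Since $h_b=h_v\geq\rho_v$ in $X^*$, the change in $\Phi$ is at most
\[
(t+1)\rho_b+(|L(b)|-1)\rho_b-h_b\leq N\rho_b-\rho_v<0 .
\]
This contradiction proves condition (iii) of Theorem \ref{thmExist}.
\end{proof}

\section{Uniqueness of the length minimizer without regularity}\label{secFixed}

We now turn to minimizers that may be singular. Their contractions can have vertices with many children, and their multipliers need not be positive. The proof has three steps. We show that certain degenerate multipliers occur only for exceptional leaves, we identify the multipliers at the leaves with the gradient of $V_T$, and we rebuild the minimizer from this gradient.

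We use the following standard facts about semialgebraic sets \cite[Ch.~2 and 9]{BCR}. Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and in particular so are the functions $V_T$ and $V$. A semialgebraic map does not increase dimension. If its fibers have dimension at most $d$, then the dimension of its domain exceeds that of its image by at most $d$. Call a subset of $\R^{nN}$ \emph{thin} if it lies in a semialgebraic set of dimension less than $nN$, or equivalently, in the zero set of a non-zero polynomial. After a thin set is removed from the domain of a semialgebraic function on a subset of $\R^{nN}$, the function is defined and differentiable near each remaining point.

For $k\geq 2$ and $W\in\R\times\R^n$, let
\[
Z_k(W)=\Big\{(y_i,u_i)_{i=1}^k\in(\R\times\Sph)^k:\ \sum_{i=1}^k y_i\nu(u_i)=W\Big\},\qquad d_k=(k-1)n-1 .
\]

\begin{lem}\label{lemFiber}
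If $W\neq 0$, then $\dim Z_k(W)\leq d_k$.
\end{lem}
\begin{proof}
If all $u_i$ are equal, then $W$ determines their common value and the sum $\sum y_i$. This part of $Z_k(W)$ has dimension at most $k-1\leq d_k$. At any other point, choose $i$ with $y_i\neq 0$ and $j$ with $u_j\neq u_i$. The derivatives of the sum with respect to $y_i$ and $u_i$ span the hyperplane $\{Z:\ip{Z}{\nu(u_i)}=0\}$. The derivative with respect to $y_j$ is $\nu(u_j)$, which lies outside this hyperplane. So the sum is a submersion there, and $Z_k(W)$ has local dimension $kn-(n+1)=d_k$.
\end{proof}

\begin{dfn}
A \emph{balanced pair} $(X,y)$ consists of a LED tree with positive edge lengths, on any branching tree and with any leaves, and of multipliers for it. An inner vertex $v$ of the pair is \emph{defective} if at least one of the following holds:
\begin{itemize}
\item[(D1)] $2y_c\in\{0,-1,\dots,-N\}$ for some child $c$ of $v$,
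\item[(D2)] $u_a=u_b$ for two different children $a,b$ of $v$.
\end{itemize}
\end{dfn}

Of the values in (D1), only zero matters later. The others are included to make the next proof work.

\begin{lem}\label{lemThin}
The leaves of the balanced pairs with a defective vertex form a thin set of configurations. The leaves of the balanced pairs whose root has three children, with directions summing to zero, form a semialgebraic set of dimension at most $nN-2$.
\end{lem}
\begin{proof}
There are finitely many branching trees, so we fix one, with $m$ inner vertices. A balanced pair is determined by $x_r$, the $m$ inner heights, and the blocks $(y_c,u_c)_{\hat c=v}$ of the inner vertices $v$. We choose the blocks one at a time, parents before children. The block of $v$ lies in $Z_{k_v}(W_v)$, where $W_v=P_v+(k_v-1)e$ is determined by the earlier choices. We have $W_v\neq 0$, because $P_v$ is either null or equal to $e$. Since $\sum_v(k_v-1)=N-1$, Lemma \ref{lemFiber} bounds the dimension of the set of all balanced pairs by
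\begin{equation}\label{eqCount}
n+m+\sum_{v\ \mathrm{inner}}d_{k_v}=nN .
\end{equation}

If a pair has a defective vertex, it has one, say $v$, that is the root or whose parent is not defective. Fix $v$ and write $k=k_v$, $W=W_v$. If $v=r$, then $W=ke$. If $v\neq r$, then (D1) fails at $\hat v$. Hence the spatial part $y_vu_v$ of $W$ is non-zero, and $q(W)=(k-1)(2y_v+k-1)\neq 0$. In both cases $W$ is not null. We show that the defective blocks in $Z_k(W)$ have dimension at most $d_k-1$. This lowers the bound (\ref{eqCount}) by one and proves the first statement.

Consider (D1), say with $y_1=\alpha$, where $\alpha\leq 0$ is one of the finitely many listed values. For every $u_1$, the vector $W-\alpha\nu(u_1)$ is non-zero. If $k\geq 3$, Lemma \ref{lemFiber} gives dimension at most $(n-1)+d_{k-1}=d_k-1$. If $k=2$, this vector determines $(y_2,u_2)$ and must be null, which means
\[
q(W)=2\alpha\ip{W}{\nu(u_1)} .
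\]
There is no solution if $\alpha=0$ or $W=2e$. Otherwise $W$ has a non-zero spatial part, and the equation confines $u_1$ to a hyperplane section of $\Sph$. Its dimension is at most $n-2=d_2-1$.

Consider (D2), say with $u_1=u_2$. For $k=2$ this is impossible, as $W$ is not null. For $k\geq 3$, merging the first two terms gives a point of $Z_{k-1}(W)$, and the block is determined by this point and $y_1$. So the dimension is at most $d_{k-1}+1\leq d_k-1$.

For the second statement, the triples of unit vectors with zero sum form a set of dimension $2n-3=d_3-2$. By (F3), such a triple determines the three multipliers in the block of the root. The bound (\ref{eqCount}) thus drops by two.
\end{proof}

\begin{lem}\label{lemGradient}
Let $X$ be a LED tree with positive edge lengths on a branching tree $S$, with leaves $p$. Let $f$ be a function defined near $p$ and differentiable at $p$. Suppose that $f(p)=\lambda(X)$, and that $f(p')\leq\lambda(X')$ for every LED tree $X'$ on $S$ close to $X$, where $p'$ denotes the leaves of $X'$. Then $X$ has multipliers such that
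\begin{equation}\label{eqGradient}
y_cu_c=-\sum_{\ell\in L(c)}\nabla_{p_\ell}f(p)\qquad\text{for all } c\neq r .
\end{equation}
\end{lem}
\begin{proof}
With the leaves among the variables, the differentials $dg_c$ are linearly independent. Indeed, in a vanishing combination the coefficient of $dp_\ell$ gives $y_\ell=0$. For an inner vertex $v\neq r$, the coefficient of $dX_v$ gives $y_v\nu_v=\sum_{\hat c=v}y_c\nu_c$. So all coefficients vanish, from the leaves upwards.

The function $\lambda-f$ has a local minimum at $X$ on the manifold defined by the equations $g_c=0$. Hence $d\lambda-df=\sum y_c\,dg_c$ at $X$ for some real $y_c$. By (\ref{eqLagrange}), these numbers are multipliers and $y_\ell u_\ell=-\nabla_{p_\ell}f(p)$. The spatial part of (\ref{eqAdditive}) now gives (\ref{eqGradient}).
\end{proof}

\begin{theorem}\label{thmFixed}
For all $n,N\geq 2$ there is a non-zero polynomial $\Delta$ on $\R^{nN}$ with the following property. If $\Delta(p)\neq 0$, then for every full binary tree $T$, either $\Omega(T,p)$ is empty or it contains exactly one length minimizer.
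\end{theorem}
\begin{proof}
Since there are finitely many trees, it suffices to exclude a thin set for a fixed $T$. Let $\Omega(T,p)\neq\emptyset$, so that a minimizer exists. We may assume that the leaves are distinct, that $V_T$ is defined and differentiable near $p$, and that no balanced pair with leaves $p$ has a defective vertex. For each non-root vertex $c$ of $T$, put
\[
\pi_c=-\sum_{\ell\in L(c)}\nabla_{p_\ell}V_T(p).
\]

Let $X$ be any length minimizer and let $S$ be the tree of its contraction. Every LED tree on $S$ expands to a LED tree on $T$ with the same leaves and length. So Lemma \ref{lemGradient} applies to the contraction with $f=V_T$. The resulting balanced pair has no defective vertex, and therefore every length minimizer has two properties:
\begin{itemize}
\item[(a)] if the edge $c$ has positive length, then $\pi_c\neq 0$ and $u_c$ is parallel to $\pi_c$,
\item[(b)] if two sibling edges $a,b$ have positive length, then $u_a\neq u_b$.
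\end{itemize}

Let $X$ and $X'$ be length minimizers. They agree at the leaves. Suppose that they agree at the children $a,b$ of a vertex $v$, where $h_a\leq h_b$. Both $x_v$ and $x'_v$ solve
\begin{equation}\label{eqSheet}
\|x-x_a\|-\|x-x_b\|=h_b-h_a ,
\end{equation}
and in particular $\|x_a-x_b\|\geq h_b-h_a$.

Assume first that $\|x_a-x_b\|=h_b-h_a$. Then (\ref{eqSheet}) says that $x_b$ lies on the segment from $x_a$ to $x_v$. If $x_v\neq x_b$, both edges have positive length and the same direction, contrary to (b). Hence $x_v=x_b$, and likewise $x'_v=x_b$.

Assume now that $\|x_a-x_b\|>h_b-h_a$. Then neither $x_a$ nor $x_b$ solves (\ref{eqSheet}), so the edges $a$ and $b$ have positive length in both trees. By (a), each of the points $x_v$ and $x'_v$ lies on both lines $x_a+\R\pi_a$ and $x_b+\R\pi_b$. If these lines are different, then $x_v=x'_v$. If they coincide, they are the line through $x_a$ and $x_b$. On this line, the left-hand side of (\ref{eqSheet}) equals $\pm\|x_a-x_b\|$ outside the segment $x_ax_b$ and is strictly monotone on the segment. So again $x_v=x'_v$.

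In all cases the heights of $v$ agree as well. By induction, $X=X'$.
\end{proof}

\section{Minimizing over all hanging types}\label{secFree}

In this section the leaves are distinct. A relaxed tree on a full binary tree will be called \emph{optimal} if it has the least length among the relaxed trees with the same leaves on all full binary trees. Optimal trees exist by Proposition \ref{propRelax}. We first show that they are exactly the shortest LED trees. The tool is to cut off a subtree and attach it elsewhere.

\begin{lem}\label{lemRegraft}
Let $X$ be optimal and let $a,b$ be vertices with disjoint clusters. If a point $Z=(t,z)$ of the segment $X_bX_{\hat b}$ satisfies $Z-X_a\in\C$, then $t\geq h_{\hat a}$.
\end{lem}
\begin{proof}
Subdivide the edge $b$ by a new vertex at $Z$ and make this vertex the parent of $a$. The former parent of $a$ is left with one child. If it is the root, delete it together with its remaining edge. Otherwise merge its two edges into one, which is allowed because $\C+\C\subset\C$. We obtain a relaxed tree on a full binary tree, of length at most $\lambda(X)-h_{\hat a}+t$.
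\end{proof}

\begin{lem}\label{lemExact}
Every optimal tree is a LED tree. In its contraction, the children of each vertex have pairwise different directions $u_c$.
\end{lem}
\begin{proof}
Suppose that $X_{\hat a}-X_a$ is timelike. Then $h_{\hat a}>0$. Descend from $\hat a$ through the sibling of $a$ to a leaf, and let $b$ be the first edge of positive length on the way. Then $X_{\hat b}=X_{\hat a}$. The interior points of this edge close to $X_{\hat b}$ lie in $X_a+\C$ and are lower than $\hat a$, which contradicts Lemma \ref{lemRegraft}.

Next, let $a,b$ be edges of positive length that become siblings in the contraction. Suppose that $u_a=u_b$ and $h_a\leq h_b$. Then $X_b-X_a\in\C$ and $h_b<h_{\hat b}=h_{\hat a}$. This contradicts Lemma \ref{lemRegraft} with $Z=X_b$.
\end{proof}

Next we want to exclude vertices with three or more children from the contraction. Each expansion of such a vertex has a certificate, but different expansions may have different ones. We overcome this with Helly's theorem: if finitely many convex subsets of a $d$-dimensional affine space have no common point, then neither do some $d+1$ or fewer of them. Its use for bounding the number of essential constraints of a convex program is classical, see Levin \cite{Levin}.

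A branching tree with leaves $1,\dots,k$ can be identified with the family of its clusters $A$ with $2\leq|A|\leq k-1$. The families obtained in this way are the \emph{nested} ones, in which any two members are disjoint or one contains the other. Each nested family is contained in one with $k-2$ members, and these are the full binary trees.

\begin{lem}\label{lemHelly}
Let $k\geq 3$, let $u_1,\dots,u_k$ be distinct unit vectors, and let $P$ be a null vector. For $y\in\R^k$ and $A\subset K=\{1,\dots,k\}$, put
\[
P_A(y)=e+\sum_{i\in A}\big(y_i\nu(u_i)-e\big).
\]
Then there is a full binary tree $\tau$ with leaves $K$ for which no $y$ satisfies both $P_K(y)=P$ and $P_A(y)\in\C$ for all $A\in\tau$.
\end{lem}
\begin{proof}
Suppose the contrary. Then $Y=\{y:P_K(y)=P\}$ is a non-empty affine space, and by (F3) its dimension $d$ is at most $k-3$. For every nested family $\sigma$, the set
\[
Y_\sigma=\{y\in Y: P_A(y)\in\C\text{ for all }A\in\sigma\}
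\]
is non-empty, closed and convex. Let $\mu(\sigma)$ be the least Euclidean norm of its points. Choose $\sigma$ with the largest $\mu(\sigma)$ and, subject to this, with the fewest members. Let $y^*$ be the unique point of $Y_\sigma$ of norm $\mu(\sigma)$. We make three observations.

First, $|\sigma|\leq k-3$. The sets $Y_{\{A\}}$, $A\in\sigma$, and $B=\{y\in Y:\|y\|<\mu(\sigma)\}$ have no common point. By Helly's theorem, the same is true of at most $d+1$ of them. One of these is $B$, because $Y_\sigma\neq\emptyset$. The others define a family $\sigma'\subset\sigma$ with $|\sigma'|\leq d$ and $\mu(\sigma')\geq\mu(\sigma)$. By the choice of $\sigma$, we have $\sigma'=\sigma$.

Second, $P_A(y^*)$ is null for every $A\in\sigma$. Otherwise it is timelike, and $y^*$ is a local minimizer of the norm on $Y_{\sigma\setminus\{A\}}$. By convexity it is a global one, so $A$ could be dropped without changing $\mu$.

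Third, $P_A(y^*)\in\C$ whenever $\sigma\cup\{A\}$ is nested. Indeed, by the maximality of $\mu(\sigma)$, the subset $Y_{\sigma\cup\{A\}}$ of $Y_\sigma$ contains a point of norm at most $\mu(\sigma)$. This point must be $y^*$.

By the first observation, the tree $\sigma$ has a vertex with $m\geq 3$ children. Let $A$ be its cluster, let $A_1,\dots,A_m$ be the clusters of the children, and put $R_j=P_{A_j}(y^*)$. The vectors $R_j$ and
\[
P_A(y^*)=R_1+\dots+R_m-(m-1)e
\]
are all null. For members of $\sigma$ this is the second observation, and for singletons and for $K$ it holds by assumption. By the third observation, $R_i+R_j-e=P_{A_i\cup A_j}(y^*)$ lies in $\C$ for $i\neq j$. Expanding both sides and using $q(R_j)=0$ and $(m-1)^2=\binom m2+\binom{m-1}2$, we obtain
\[
q\big(R_1+\dots+R_m-(m-1)e\big)=\sum_{i<j}q(R_i+R_j-e)+\binom{m-1}{2}.
\]
The left-hand side is zero and the right-hand side is at least $1$, a contradiction.
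\end{proof}

\begin{theorem}\label{thmStructure}
Any distinct points $p_1,\dots,p_N\in\R^n$ have a shortest LED tree, and no relaxed tree with these leaves is shorter. For every shortest LED tree, one of the following holds.
\begin{itemize}
\item[(i)] It is regular and it is the stationary point of its hanging type.
\item[(ii)] In its contraction, the root has three children, whose edges are coplanar and form angles of $2\pi/3$, and every other inner vertex has two children.
\end{itemize}
Case (ii) can occur only for $p$ in a semialgebraic set of dimension at most $nN-2$.
\end{theorem}
\begin{proof}
The first sentence follows from Lemma \ref{lemExact}. Let $X$ be a shortest LED tree and let $\bar X$ be its contraction. Every expansion of $\bar X$ is optimal, so it has a certificate by Proposition \ref{propRelax}. On the edges of $\bar X$, this certificate has the form $P_c=y_c\nu_c$ with $y_c\geq 0$, by (F1). By (\ref{eqAdditive}), these numbers are multipliers of $\bar X$. Moreover, if a new vertex in the expansion of $v$ lies above exactly the set $A$ of children of $v$, then its vector is
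\begin{equation}\label{eqNewEdge}
e+\sum_{c\in A}(y_c\nu_c-e)\in\C .
\end{equation}

Suppose that the root of $\bar X$ has $k\geq 3$ children. Take two of them, $a$ and $b$, and let $\theta$ be the angle between $u_a$ and $u_b$. Choose an expansion in which $a$ and $b$ are siblings and their parent is a child of the root. The vectors of the two children of the root are $R=y_a\nu_a+y_b\nu_b-e$ and $2e-R$. Both lie in $\C$. With $s=y_a+y_b$, this gives $s\geq 1$ and
\[
s\cos\frac{\theta}{2}\leq\|y_au_a+y_bu_b\|\leq\min\{s-1,\,3-s\}\leq\frac s2 .
\]
Hence $\theta\geq 2\pi/3$ for every pair of children. Summing over the children of the root, we get $0\leq\|\sum u_c\|^2\leq k-k(k-1)/2$. Therefore $k=3$ and the three directions sum to zero.

Suppose next that some non-root vertex $v$ of $\bar X$ has at least three children, and choose it as close to the root as possible. Each proper ancestor of $v$ has at most three children, and their directions are different by Lemma \ref{lemExact}. By (F3), the equations (\ref{eqBalance}) at these ancestors determine the null vector $P_v=y_v\nu_v$. It is therefore the same for all expansions and all their certificates. Apply Lemma \ref{lemHelly} to $P_v$ and the directions of the children of $v$, and expand $v$ by the resulting tree $\tau$. By (\ref{eqNewEdge}), such an expansion has no certificate, which is a contradiction.

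If the root of $\bar X$ has three children, we are thus in case (ii), and Lemma \ref{lemThin} gives the dimension bound. Otherwise no edge was contracted and $X$ is regular by Lemma \ref{lemExact}. Being a regular minimizer, it is a stationary point.
\end{proof}

\begin{theorem}\label{thmFree}
For all $n,N\geq 2$ and all $p$ outside the zero set of a non-zero polynomial on $\R^{nN}$, there is exactly one shortest LED tree with leaves $p$. In particular, exactly one full binary tree $T$ attains the minimum in (\ref{eqProblems}).
\end{theorem}
\begin{proof}
After excluding a thin set, we may assume that the leaves are distinct, that $V$ is differentiable at $p$, and that all shortest LED trees are regular. Let $X$ and $X'$ be two of them, possibly on different full binary trees. By Lemma \ref{lemGradient} with $f=V$, they have multipliers such that $y_\ell u_\ell=y'_\ell u'_\ell$ for every leaf. The multipliers are positive, so $P_\ell=P'_\ell$. By (\ref{eqAdditive}), two edges of $X$ and $X'$ with the same cluster have the same direction.

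Call a vertex of either tree \emph{shared} if the other tree has a vertex with the same cluster and the same position in space-time. The leaves are shared. Suppose that some vertex is not. Among all such vertices of both trees, let $v$ have the least height, and assume that it belongs to $X$. Its children $a,b$ are lower, so they have counterparts $a',b'$ in $X'$. These are not the root, since their clusters are proper subsets of $\{1,\dots,N\}$.

The parent of $a'$ is not lower than $v$. Otherwise it would be shared, and $X$ would contain a vertex lower than $v$ whose cluster strictly contains $L(a)$. This is impossible, as such a vertex is $v$ or an ancestor of $v$. The edges $a$ and $a'$ start at the same point and have the same direction, so the edge $a'$ contains the point $X_v$. The same holds for $b'$. Apply Lemma \ref{lemRegraft} to $X'$ with $Z=X_v$, first for the pair $(a',b')$ and then for $(b',a')$. It shows that the parents $w_1$ of $a'$ and $w_2$ of $b'$ are not higher than $v$. Hence both are located at $X_v$.

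Suppose that $w_1\neq w_2$. They have the same height and $X'$ has no edge of length zero, so neither is an ancestor of the other. Lemma \ref{lemRegraft}, for the pair $(w_1,w_2)$ and $Z=X'_{w_2}$, then shows that the edge $w_1$ has length zero, which is false. So $w_1=w_2$. This vertex has the cluster $L(a)\cup L(b)=L(v)$ and the position $X_v$, which means that $v$ is shared after all.

Thus all vertices are shared. The clusters determine the underlying tree, and so $X=X'$.
\end{proof}

\section{Comparison with the Euclidean Steiner tree}\label{secSteiner}

In a Steiner minimal tree, every added vertex has degree three \cite{GP}. Theorem \ref{thmStructure} is the counterpart of this fact: no vertex in the contraction of a shortest LED tree has degree greater than three. For Steiner trees the reason is that all angles are at least $2\pi/3$. For stationary LED trees, this bound was proved in \cite[Sec.~10]{SST} for the fork at a child of the root, and deeper forks were left for future work. The exact bound tends to zero with the depth, which explains why Lemma \ref{lemHelly} was needed.

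\begin{prop}
Let $v$ be an inner vertex of a stationary point, separated from the root by $d\geq 1$ edges. The angle $\theta$ between the edges to its children satisfies
\[
\cos\frac{\theta}{2}\leq\frac{d+1}{d+3}.
\]
For every $d$, equality holds in some stationary point.
\end{prop}
\begin{proof}
Lemma \ref{lemSplit} gives $y_v\leq(d+1)/2$. For the children $a,b$ of $v$, we have $y_a+y_b=y_v+1$ and $y_au_a+y_bu_b=y_vu_v$. Hence $(y_v+1)\cos(\theta/2)\leq y_v$, and the bound follows.

For equality, use the construction of $\Gamma_T$. Along a path from a child of the root to $v$, give all edges the same direction. By (\ref{eqSplit}), the multiplier grows by $\frac12$ at each step, so $y_v=(d+1)/2$. Then choose $u_a$ with $u_a\cdot u_v=y_v/(y_v+1)$. This gives $y_a=y_b=(y_v+1)/2$ and $\cos(\theta/2)=y_v/(y_v+1)$.
\end{proof}

\section{Examples}\label{secExamples}

We close with planar examples which show that the exceptional sets in our theorems cannot be removed, and that the bounds on their dimension cannot be lowered in general.

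\subsection{Two nested pairs of leaves}

Let $T$ have two pairs of sibling leaves, $\{A,B\}$ and $\{C,D\}$. Let $p^0$ be the configuration $A=(-2,0)$, $B=(2,0)$, $C=(-1,0)$, $D=(1,0)$. Its feasible set was shown to be disconnected in \cite[Sec.~6]{SST}. We study the configurations $p$ close to $p^0$.

The parents $x$ of $A,B$ and $z$ of $C,D$ lie on the perpendicular bisectors of the two pairs. Write their second coordinates as $2\sinh\varphi$ and $\sinh\psi$, and put $h=\|x-A\|$, $h'=\|z-C\|$. A root can be added if and only if $G_p\geq 0$, and the least possible length is then $F_p$, where
\[
G_p(\varphi,\psi)=\|x-z\|^2-(h-h')^2,\qquad F_p(\varphi,\psi)=2h+2h'+\|x-z\|.
\]
A direct computation gives $G_{p^0}=4\cosh(\varphi-\psi)-5$. We can therefore choose a large closed square $Q$ centered at the origin and a small open ball $U\subset\R^8$ centered at $p^0$ so that, for all $p\in U$,
\begin{itemize}
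\item $G_p(\pm1,0)>0$, and $F_p>F_p(\pm1,0)$ outside the interior of $Q$,
\item on $Q$, the function $G_p$ is negative where $\varphi=\psi$ and has a non-zero gradient at its zeros.
\end{itemize}
Let $V^\pm(p)$ be the minimum of $F_p$ over the points of $Q$ with $G_p\geq 0$ and $\pm(\varphi-\psi)\geq 0$. The two minima are attained at two different local minimizers of $\lambda$ on $\Omega(T,p)$, and $V_T=\min\{V^+,V^-\}$. The semialgebraic functions $V^\pm$ are lower semicontinuous by compactness. They are also upper semicontinuous, since each minimizer is a limit of points with $G_p>0$.

Where $V^+=V^-$, there are at least two length minimizers. By Theorem \ref{thmFixed}, this happens only on a thin set. Reflection in the first axis preserves $U$ and interchanges $V^+$ and $V^-$, so $V^+-V^-$ takes both signs. Its zero set thus disconnects $U$, which a semialgebraic set of codimension at least two cannot do. Hence \emph{uniqueness fails on a set of codimension exactly one}. At every point of $U$ with $V^+\neq V^-$, \emph{there is a local minimizer that is not global}.

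Finally, every LED tree with leaves $p^0$ has length at least $3h+h'=6\cosh\varphi+\cosh\psi$. Since $\varphi=\psi=0$ is infeasible, $V_T(p^0)>7$. On the other hand, for $p$ near $p^0$ we can put $x$ and $z$ at the midpoints of the pairs and let the root coincide with the parent of $A,B$. This is a relaxed tree of length close to $7$. After shrinking $U$, the relaxation is therefore inexact for every $p\in U$. By Theorem \ref{thmExist}, none of these hanging types has a stationary point, while Theorem \ref{thmFixed} gives a unique length minimizer for almost all of them.

\subsection{Three leaves}

Let $A,B,C$ form an equilateral triangle. Its Steiner minimal tree, rooted at the center, is a LED tree. Its expansions are singular length minimizers for all three hanging types, so by Theorem \ref{thmExist} none of these has a stationary point. Equilateral triangles form a set of dimension $4=nN-2$, which matches the bound in Theorem \ref{thmStructure}.

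Now let $|AC|=|BC|<|AB|$, and suppose that the shortest LED tree is unique. The triangle is not equilateral, so the tree is a stationary point by Theorem \ref{thmStructure}. It is invariant under the reflection that interchanges $A$ and $B$, so these leaves have a common parent $v$. The equation (\ref{eqBalance}) at the root gives $y_v=1$ and $u_C=-u_v$. By symmetry, the equation at $v$ gives $y_A=y_B=1$ and $u_A+u_B=u_v$. The segments from $x_v$ to $A$, $B$ and $C$ therefore form angles of $2\pi/3$, and their lengths are $h_v$, $h_v$ and $2h_r-h_v>h_v$. The law of cosines yields $|AC|>|AB|$, a contradiction. So the uniqueness in Theorem \ref{thmFree} also fails on a set of codimension one.

\end{document}
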